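# COMPUTING BUDGET ALLOCATION FOR MULTI-OBJECTIVE RANKING AND SELECTION UNDER BERNOULLI DISTRIBUTION: THE PRICE OF UNKNOWN MEANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider selecting the Pareto set of $h$ designs with a fixed budget, when $v$ Bernoulli performance measures are sampled separately. The existing allocation theorem for this model needs the true means and optimizes a lower bound on the decay rate of the probability of false selection (PFS). We drop the knowledge of the means and compete with the exact optimal static rate. Suppose that the means lie in a fixed closed subinterval of $(0,1)$ and that at most $P$ designs are Pareto optimal, for a given $2\le P\le h$. (i) A closed-form allocation rule yields a sequential procedure that loses a factor $O(v+P+\log h)$ in the rate for $v\ge3$, and $O(\log h)$ for $v\le2$. (ii) No procedure has a worst-case loss of smaller order. For $v\ge3$, procedures that sample all measures of a design together lose $\Omega(v(P+\log h))$ in the worst case, and equal allocation loses $\Omega(hv)$.

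## 1 INTRODUCTION

Ranking and selection (R&S) uses noisy simulation output to choose among finitely many designs. Under a fixed budget, optimal computing budget allocation (OCBA) divides the replications so that a false selection becomes unlikely (Chen et al. 2000). Glynn and Juneja (2004) used the large deviation principle (LDP) to find the static allocation under which PFS decays fastest.

In multi-objective R&S (MORS) the target is the Pareto set (Lee et al. 2010). On the Bayesian side, Branke and Zhang (2015) give a myopic procedure. On the frequentist side, Li et al. (2017) optimize a bound on the decay rate, and Applegate et al. (2020) characterize the exact optimum when designs are sampled as a whole.

Our starting point is Zhao et al. (2022), where each design and measure pair has its own Bernoulli observations. Their Theorem 1 is an equilibrium condition for the allocation that maximizes a lower bound on the decay rate, given the true means. Their sequential procedure, MOCBA-B, is a heuristic, and they leave its consistency and convergence rate open.

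Single-objective results show that substituting estimates into such a theorem is not enough. The optimal static rate cannot be attained on all instances (Degenne 2023; Goldberger 2026). With Bernoulli output, a consistent procedure that converges to the optimal ratios even has decay rate zero (Li and Wan 2026). Measured against the usual gap complexity, a loss of order $\log h$ is sufficient and necessary (Audibert et al. 2010; Carpentier and Locatelli 2016). Komiyama et al. (2022, 2025) relate the best worst-case rate to a game in which the allocation is chosen after seeing the estimates.

For Pareto sets, the closest fixed-budget guarantee is that of Empirical Gap Elimination (EGE; Kone et al. 2024), which observes all measures of a design together. Crépon et al. (2024) and Xue et al. (2026) study fixed confidence, and the latter compare joint with separate observations. To our knowledge, the fixed-budget cost of unknown means under separate sampling has not been determined.

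We make two contributions.

(i) We give an allocation computed from arbitrary estimates, with a guarantee relative to the exact optimal static rate at the true means (Theorem 1). It leads to a sequential procedure with a finite-budget bound on PFS (Theorem 2).

(ii) For means in a fixed closed subinterval of $(0,1)$ and a given bound $P\ge2$ on the size of the Pareto set, the procedure's worst-case loss is optimal up to a constant that depends only on the interval (Theorem 3). For $v\ge3$ the costs $v$ and $P+\log h$ add, whereas for EGE they at least multiply. Taking $P=h$ leaves the Pareto set unrestricted. The loss for $v\ge3$ is then of order $h+v$, against at least order $hv$ for EGE, for equal allocation, and for MOCBA-B with a growing first stage.

Section 2 states the problem. Section 3 derives the allocation rule and Section 4 the procedure. Section 5 proves the lower bounds and compares procedures. Section 6 concludes.

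## 2 PROBLEM STATEMENT

There are $h\ge2$ designs, forming the set $S$, and $v\ge1$ performance measures. One unit of budget buys one observation of one *cell* $c=(i,j)$, that is, of measure $j$ of design $i$. Smaller means are preferred. We use the following notation.

- $q\in(0,1)^{h\times v}$: the matrix of true means. Other matrices in $[0,1]^{h\times v}$ are written $x$ and $y$, with rows $x_i$ and $y_i$.
- $N$: the budget.
- $\alpha$: an allocation, that is, a probability vector on the cells.
- $d(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$: the Bernoulli rate function.
- $\theta(a)=\arcsin\sqrt a$: the *angle* of a mean $a$.
- $\kappa(q)=2+\max_{i,l,j}|\operatorname{logit}q_{ij}-\operatorname{logit}q_{lj}|$, where $\operatorname{logit}a=\log\frac a{1-a}$.
- $L=1+\log h$.

**Definition 1** (Dominance): Design $l$ dominates design $k$ at $x$ if $x_l\le x_k$ in every coordinate and $x_l\ne x_k$. The Pareto set $S_p(x)$ consists of the designs that are not dominated at $x$.

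**Assumption 1** All observations are independent, and those of cell $c$ are Bernoulli with mean $q_c$.

For each $N$, a procedure takes at most $N$ observations, possibly adaptively, and returns a set $\hat S_p$. Its PFS and its decay rate are

$$PFS=Pr(\hat S_p\ne S_p(q)),\qquad R(q)=\liminf_{N\to\infty}-\frac1N\log PFS .$$

Ties in all the choices below are broken by a fixed rule.

## 3 BUDGET ALLOCATION STRATEGY WITH UNKNOWN MEANS

### 3.1 Rate Function of the Probability of False Selection

Let $F(q)$ be the closed set of matrices $y$ of either of the following types.

1. *Type I*: $y_l\le y_k$ for some $k\in S_p(q)$ and some $l\ne k$.
2. *Type II*: for some $k\notin S_p(q)$, every $l\ne k$ has a measure $j$ with $y_{kj}\le y_{lj}$.

Define

$$\Gamma(\alpha,q)=\min_{y\in F(q)}\sum_c\alpha_c\,d(y_c,q_c),\qquad \Gamma^*(q)=\max_\alpha\Gamma(\alpha,q).$$

The next statement is the standard LDP calculation (Glynn and Juneja 2004; Degenne 2023) applied to this model.

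**Proposition 1** The set $F(q)$ is the closure of the error set $\{y:S_p(y)\ne S_p(q)\}$. Sampling with fixed positive ratios $\alpha$ and returning the Pareto set of the sample means gives decay rate exactly $\Gamma(\alpha,q)$.

*Proof.* The error set is contained in $F(q)$ by Definition 1. Conversely, take $y\in F(q)$ and $0<t<1$. Multiply $y$ by $1-t$. Then add $t$ to row $k$ for Type I, or to all rows except $k$ for Type II. The defining inequalities become strict, so the new matrix is interior to the error set, relative to the cube. Letting $t\to0$ shows that $F(q)$ is the closure of this interior.

By Cramér's theorem and independence, the sample means satisfy the LDP with rate function $\sum_c\alpha_cd(y_c,q_c)$. This function is continuous on the cube, so the upper and lower LDP bounds agree. □

Hence $\Gamma^*(q)$ is at least the optimal value of the lower-bound problem of Zhao et al. (2022). We use $\Gamma^*(q)$ as the benchmark.

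### 3.2 Bounds for the Rate Function

We first compare $d$ with the squared distance between angles. The upper bound is a known type of inequality (Birgé and Massart 1998).

**Lemma 1** For $a\in[0,1]$ and $b\in(0,1)$, $d(a,b)\ge(\theta(a)-\theta(b))^2$. If also $a\in(0,1)$, then

$$d(a,b)\le\big(2+|\operatorname{logit}a-\operatorname{logit}b|\big)\,(\theta(a)-\theta(b))^2 .$$

*Proof.* Put $\delta=\theta(a)-\theta(b)$, so that $\cos\delta=\sqrt{ab}+\sqrt{(1-a)(1-b)}$. Jensen's inequality gives $d(a,b)\ge-2\log\cos\delta\ge\delta^2$.

For the upper bound we use

$$2s^2\log s-s^2+1\le(2+2\log^+s)(s-1)^2,\qquad s>0 .$$

For $s\le1$, the right side minus the left is $s^2\psi(1/s)$, where $\psi(u)=3-4u+u^2+2\log u$. It is nonnegative because $\psi(1)=0$ and $\psi'(u)=2(u-1)^2/u$. For $s\ge1$, the difference vanishes at $s=1$ and has derivative $6s-8+2/s-4\log s\ge2s-4+2/s\ge0$.

Apply the inequality with $s^2=a/b$ and with $s^2=(1-a)/(1-b)$, and add the results with weights $b$ and $1-b$. This gives $d(a,b)\le(2+|\operatorname{logit}a-\operatorname{logit}b|)(2-2\cos\delta)$. Finally, $2-2\cos\delta\le\delta^2$. □

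The *margin* of design $l$ over design $k$ is

$$m_{lk}(x)=\min_j\big(\theta(x_{kj})-\theta(x_{lj})\big).$$

It is nonnegative exactly when $x_l\le x_k$. If $k\in S_p(x)$, then $m_{lk}(x)\le0$ for every $l$. For any three designs,

$$m_{la}(x)+m_{ak}(x)\le m_{lk}(x).\tag{1}$$

The following definition adapts the reference designs of Li et al. (2017) and the gaps of Auer et al. (2016).

**Definition 2** (Critical Pair and Gap): Each design $i$ has a critical pair $(l_i,k_i)$ at $x$.

- If $i\notin S_p(x)$, then $k_i=i$, and the *reference design* $l_i$ maximizes $m_{li}(x)$ over $l\in S$. We take $l_i\in S_p(x)$, which is possible because every row is coordinatewise at least some Pareto row.
- If $i\in S_p(x)$, then $(l_i,k_i)$ minimizes $|m_{lk}(x)|$ over the pairs with $k\in S_p(x)$, $l\ne k$ and $i\in\{l,k\}$.

The gap of $i$ is $\Delta_i(x)=|m_{l_ik_i}(x)|$, and $H(x)=\sum_i\Delta_i(x)^{-2}\in(0,\infty]$.

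**Proposition 2** $\Gamma^*(q)\le\kappa(q)/H(q)$.

*Proof.* Fix $i$. Form $y$ from $q$ by shifting every angle in row $i$ by $\Delta_i(q)$, upward if $i=k_i\in S_p(q)$ and downward otherwise. Stop each entry if it reaches the largest or smallest value of its measure in $q$.

If $i\in S_p(q)$, then $y_{l_i}\le y_{k_i}$, so $y$ is of Type I. If $i\notin S_p(q)$, then $m_{li}(q)\le\Delta_i(q)$ for all $l$, so $y$ is of Type II. Lemma 1 gives

$$\Gamma(\alpha,q)\le\kappa(q)\,\Delta_i(q)^2\sum_j\alpha_{ij}.$$

If some gap is zero, then $\Gamma^*(q)=0$. Otherwise divide by $\Delta_i(q)^2$ and sum over $i$. □

Put $w(x)=|S_p(x)|$ if $v\ge3$, and $w(x)=v$ if $v\le2$. Part (b) of the next lemma says that, with few exceptions, a design that beats $k$ almost as well as its reference design does must itself have a small gap.

**Lemma 2** The following hold at every $x$.

(a) If $k\in S_p(x)$ and $l\ne k$, then $\max\{\Delta_k,\Delta_l\}\le|m_{lk}|$.

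(b) If $k\notin S_p(x)$, then $\Delta_a\le\Delta_k-m_{ak}$ for all $a\ne k$, with at most $w(x)$ exceptions.

*Proof.* For $a\notin S_p(x)$, (1) gives $\Delta_a+m_{ak}\le m_{l_ak}$. The right side is at most $0$ if $k\in S_p(x)$, and at most $\Delta_k$ otherwise. Together with Definition 2, this proves (a). It also proves the inequality in (b) for all non-Pareto $a$, which settles the case $v\ge3$.

Let $v\le2$. Assign each Pareto design $a$ to a measure that attains $m_{ak}$. Among the designs assigned to measure $j$, let $a_0$ have the smallest entry in that measure, and let $a$ be any other. If there is a second measure $j'$, then $x_{aj'}\le x_{a_0j'}$, because $a_0$ does not dominate $a$. Hence $m_{aa_0}$ is attained in measure $j$, and (a) gives

$$\Delta_a\le|m_{aa_0}|=\theta(x_{aj})-\theta(x_{a_0j})=m_{a_0k}-m_{ak}\le\Delta_k-m_{ak}.$$

So each measure contributes at most one exception. □

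### 3.3 The Allocation Rule

Fix an integer parameter $P\ge1$. Define two probability distributions on the ranks $r=1,\dots,h-1$:

$$\mu_r=\frac{r^{-2}}{\sum_{s<h}s^{-2}},\qquad \nu_r=\frac12\cdot\frac{\mathbf 1_{r\le2P}}{\min\{2P,h-1\}}+\frac12\cdot\frac{r^{-1}}{\sum_{s<h}s^{-1}} .$$

They satisfy

$$\mu_r\ge\frac{3}{5r^2},\qquad \nu_r\ge\frac1{2rL},\qquad \nu_r\ge\frac1{4P}\ \text{ for } r\le2P.\tag{2}$$

Given estimates $x$, let $\pi_i=\Delta_i(x)^{-2}/H(x)$. If some gap is zero, let $\pi$ instead be the point mass on one design with zero gap. In both cases

$$\pi_i\,\Delta_i(x)^2=1/H(x)\quad\text{for all } i.\tag{3}$$

For each design $k$, list the other designs as $a^k_1,\dots,a^k_{h-1}$ in nonincreasing order of $m_{ak}(x)$. Let $j^k_r$ be a measure that attains the margin of $a^k_r$ over $k$.

**Definition 3** (Hedged Allocation): The allocation $\alpha(x)$ is the distribution of the following random cell. Draw $i$ from $\pi$ and put $(l,k)=(l_i,k_i)$. Then take each of these options with probability $1/4$:

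1. design $k$ with a uniformly chosen measure;
2. design $l$ with a uniformly chosen measure;
3. design $a^k_r$ with a uniformly chosen measure, where $r$ is drawn from $\mu$;
4. the cell $(a^k_r,j^k_r)$, where $r$ is drawn from $\nu$.

Computing $\alpha(x)$ takes $O(h^2(v+\log h))$ operations. Define

$$\Lambda(q)=\begin{cases}\max\{v,P,L\}&\text{if } w(q)\le P,\\ \max\{v,\,w(q)L\}&\text{otherwise.}\end{cases}$$

**Theorem 1** For all $q\in(0,1)^{h\times v}$ and all $x\in[0,1]^{h\times v}$ with $S_p(x)\ne S_p(q)$,

$$\sum_c\alpha_c(x)\,d(x_c,q_c)\ \ge\ \frac1{80\,\Lambda(q)H(q)}\ \ge\ \frac{\Gamma^*(q)}{80\,\kappa(q)\Lambda(q)} .$$

*Proof.* The second inequality is Proposition 2. For the first we may assume $H(q)<\infty$. Critical pairs and ranks refer to $x$ unless stated otherwise. Write $\Lambda=\Lambda(q)$ and $w=w(q)$.

Let $e_c=|\theta(x_c)-\theta(q_c)|$ and $\varepsilon_i=\max_je_{ij}$, and let $\eta^k_r$ be the value of $e_c$ at $c=(a^k_r,j^k_r)$. Put

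$$A=\sum_i\pi_i(\varepsilon_{k_i}^2+\varepsilon_{l_i}^2),\qquad B=\sum_{i,r}\pi_i\mu_r\,\varepsilon^2_{a^{k_i}_r},\qquad C=\sum_{i,r}\pi_i\nu_r(\eta^{k_i}_r)^2 .$$

By Lemma 1 and Definition 3,

$$\sum_c\alpha_c(x)\,d(x_c,q_c)\ge\frac{A+B}{4v}+\frac C4 .\tag{4}$$

We will also use

$$|m_{lk}(q)-m_{lk}(x)|\le\varepsilon_l+\varepsilon_k .\tag{5}$$

*Step 1: $1/H(x)\le4A$.* Suppose first that some $k$ lies in $S_p(q)\setminus S_p(x)$. Then $m_{l_kk}(q)\le0$, so $\Delta_k(x)\le\varepsilon_k+\varepsilon_{l_k}$ by (5). By (3), $1/H(x)\le2A$.

Otherwise some $k$ lies in $S_p(x)\setminus S_p(q)$, and $m_{lk}(q)\ge0\ge m_{lk}(x)$ for some $l\ne k$. Let $i\in\{k,l\}$ have the larger $\varepsilon_i$. Lemma 2(a) and (5) give $\Delta_i(x)\le2\varepsilon_i$. Since $i\in\{k_i,l_i\}$, (3) gives $1/H(x)\le4\pi_i\varepsilon_i^2\le4A$.

*Step 2: a bound for each design.* Let $g=1/H(q)$ and $\beta_i=g/\Delta_i(q)^2$, so that $\sum_i\beta_i=1$. Fix $i$. Write $(l,k)=(l_i,k_i)$, $\delta=\Delta_i(x)$, $a_r=a^k_r$ and $\eta_r=\eta^k_r$. We claim that

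$$g\le3\beta_i\delta^2+6\varepsilon_k^2+3\varepsilon_l^2+20\sum_r\mu_r\varepsilon_{a_r}^2+12\Lambda\sum_r\nu_r\eta_r^2 .\tag{6}$$

If $k\in S_p(q)$, Lemma 2(a) and (5) give $\Delta_i(q)\le|m_{lk}(q)|\le\delta+\varepsilon_k+\varepsilon_l$. Then

$$\sqrt g=\sqrt{\beta_i}\,\Delta_i(q)\le\sqrt{\beta_i}\,\delta+\varepsilon_k+\varepsilon_l,$$

and squaring gives (6).

Now let $k\notin S_p(q)$. Its reference design *at $q$* is $a_r$ for some rank $r$. Evaluating the margin in measure $j^k_r$ gives

$$\Delta_k(q)=m_{a_rk}(q)\le m_{a_rk}(x)+\varepsilon_k+\eta_r .\tag{7}$$

*Case $r\le2w$.* If $k\in S_p(x)$, then $m_{a_rk}(x)\le0$, so $\sqrt g\le\Delta_k(q)\le\varepsilon_k+\eta_r$. If $k\notin S_p(x)$, then $i=k$ and $m_{a_rk}(x)\le\delta$ by Definition 2, so $\sqrt g\le\sqrt{\beta_i}\,\delta+\varepsilon_k+\eta_r$. Either way,

$$g\le3(\beta_i\delta^2+\varepsilon_k^2+\eta_r^2).$$

By (2), $\nu_r\ge1/(4P)$ if $w\le P$, and $\nu_r\ge1/(4wL)$ in any case. Thus $3\le12\Lambda\nu_r$, and (6) follows.

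*Case $r>2w$.* Let $T$ be the set of ranks $s\le r$ for which $a_s$ satisfies the inequality of Lemma 2(b) at $q$. Its size $n$ is at least $r-w$, so $n\ge2$ and $n>r/2$. For $s\in T$, the ordering of the ranks and (5) give

$$m_{a_sk}(q)\ge m_{a_rk}(x)-\varepsilon_{a_s}-\varepsilon_k .$$

Subtracting this from (7) and using Lemma 2(b) gives $\Delta_{a_s}(q)\le2\varepsilon_k+\eta_r+\varepsilon_{a_s}$. By the inequality between harmonic and arithmetic means,

$$g\le\Big(\sum_{s\in T}\Delta_{a_s}(q)^{-2}\Big)^{-1}\le\frac1{n^2}\sum_{s\in T}\Delta_{a_s}(q)^2\le\frac{12\varepsilon_k^2+3\eta_r^2}{n}+\frac3{n^2}\sum_{s\in T}\varepsilon_{a_s}^2 .$$

The right side is at most $6\varepsilon_k^2+6\eta_r^2/r+12\sum_{s\le r}\varepsilon_{a_s}^2/s^2$. By (2), $6/r\le12\Lambda\nu_r$ and $12/s^2\le20\mu_s$. This proves (6).

*Step 3: averaging.* Multiply (6) by $\pi_i$ and sum over $i$. By (3) and Step 1, $\sum_i\pi_i\beta_i\Delta_i(x)^2=1/H(x)\le4A$. Since $\Lambda\ge v$,

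$$g\le18A+20B+12\Lambda C\le80\Lambda\Big(\frac{A+B}{4v}+\frac C4\Big).$$

Combining this with (4) proves the theorem. □

In Theorem 1 the allocation is computed at the very estimates that give the wrong answer. The costs add because each possible dominator of $k$ is watched mainly in one measure, the one in which it is furthest from dominating $k$. A similar effect occurs in the competitive evaluation of AND/OR trees (Charikar et al. 2002). The harmonic part of $\nu$ follows the rank weights of Audibert et al. (2010).

## 4 SEQUENTIAL SELECTION PROCEDURE

We turn Theorem 1 into a three-stage procedure, called MOCBA-H (hedged). The use of stored batch means to drive later sampling comes from Komiyama et al. (2022). For one objective, Komiyama et al. (2025, Theorem 2) show that half of a bound like that of Theorem 1 is attainable. We claim no novelty for this step, and include a version with a short finite-budget proof.

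- **Stage One**: Observe one block of $b$ replications in every cell.
- **Stage Two**: Spend a unit credit attached to each stored block, at the rates $\alpha(x)$. Replace a block when its credit runs out.
- **Stage Three**: Return the observed Pareto set under which the most credit was spent.

**Algorithm 1** MOCBA-H procedure

> **Input**: the parameter $P$, a block length $b$, and a number of blocks $M$ with $hv<M\le N/b$.
>
> **Initialization**: For each cell $c$, observe a block, let $x_c$ be its mean, and set $u_c\leftarrow1$. All scores start at zero.
>
> **Repeat** $M-hv$ times:
> 1. Compute $\alpha=\alpha(x)$.
> 2. Let $c^*$ minimize $u_c/\alpha_c$ over the cells with $\alpha_c>0$, and let $\tau$ be the minimum.
> 3. Add $\tau$ to the score of the set $S_p(x)$, and set $u\leftarrow u-\tau\alpha$.
> 4. Observe a new block in $c^*$, overwrite $x_{c^*}$ with its mean, and set $u_{c^*}\leftarrow1$.
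>
> **Output**: a set $\hat S_p$ with the highest score.

**Theorem 2** Under Assumption 1, for every $q\in(0,1)^{h\times v}$, MOCBA-H satisfies

$$PFS\le(b+1)^M\exp\Big(-\frac{b\,(M-hv)}{160\,\Lambda(q)H(q)}\Big).\tag{8}$$

In particular, with $b=\lfloor\sqrt N\rfloor$ and $M=\lfloor N/b\rfloor$,

$$R(q)\ge\frac1{160\,\Lambda(q)H(q)}\ge\frac{\Gamma^*(q)}{160\,\kappa(q)\Lambda(q)} .\tag{9}$$

*Proof.* Let $Z$ be the sum of $d(\bar X,q_c)$ over all $M$ blocks, where $\bar X$ is the mean of a block and $c$ is its cell. The cell of each block is determined by the earlier blocks. Conditionally on them,

$$E\big[e^{b\,d(\bar X,q_c)}\big]=\sum_{s=0}^b\binom bs\Big(\frac sb\Big)^s\Big(1-\frac sb\Big)^{b-s}\le b+1 .$$

Hence $E[e^{bZ}]\le(b+1)^M$.

Let $x^t$ and $\tau_t$ be the values used in step 3 of iteration $t$. Each iteration retires a block whose unit credit is fully spent, so $\sum_t\tau_t\ge M-hv$. No block spends more than one unit, so

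$$Z\ge\sum_t\tau_t\sum_c\alpha_c(x^t)\,d(x^t_c,q_c).$$

If $\hat S_p\ne S_p(q)$, the iterations with $S_p(x^t)\ne S_p(q)$ carry at least half of $\sum_t\tau_t$. Theorem 1 then gives $Z\ge(M-hv)/(160\Lambda(q)H(q))$, and Markov's inequality yields (8).

For the stated $b$ and $M$, we have $M\log(b+1)=o(N)$ and $b(M-hv)/N\to1$. Together with Proposition 2, this gives (9). □

**Remark 1** The parameter $P$ need not be correct. For every $P$, (9) makes PFS decay exponentially whenever $\Gamma^*(q)>0$. The choice $P=1$ gives $\Lambda(q)=\max\{v,w(q)L\}$ without any prior information. Also, the choice $M=2hv$ and $b=\lfloor N/M\rfloor$ halves the guaranteed rate but makes the prefactor in (8) polynomial in $N$.

## 5 COMPARISON OF PROCEDURES

We compare procedures by their worst-case loss against the exact static optimum. Fix $I=[a_-,a_+]$ with $0<a_-<a_+<1$, and an integer $2\le P\le h$. Let

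$$\mathcal Q=\{q\in I^{h\times v}:\ |S_p(q)|\le P,\ \Gamma^*(q)>0\},\qquad \rho=\sup_{q\in\mathcal Q}\frac{\Gamma^*(q)}{R(q)} .$$

The quantity $\rho$ is the maximal difficulty ratio of Degenne (2023), restricted to $\mathcal Q$. Put $\kappa_I=2+\operatorname{logit}a_+-\operatorname{logit}a_-$, and

$$K=\begin{cases}\max\{P,L\}&\text{if } v\ge3,\\ L&\text{if } v\le2.\end{cases}$$

Call a procedure *coupled* if it observes all measures of each design equally often, as EGE does.

**Theorem 3** Under Assumption 1, the following hold on $\mathcal Q$.

(a) MOCBA-H, with $b$ and $M$ as in (9), has $\rho\le160\,\kappa_I\max\{v,K\}$. Here its parameter is $P$ if $v\ge3$ and is $v$ if $v\le2$.

(b) Every procedure has $\rho\ge\max\{v,K\}/160$.

(c) Every coupled procedure has $\rho\ge vK/160$. Equal allocation has $\rho\ge hv/64$.

(d) If $v\ge3$ and $P=h$, then MOCBA-B has $\rho\ge(h-1)v/8$, provided that its first-stage budget tends to infinity with $N$.

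*Proof.* Part (a) follows from (9). For the other parts we may assume $\rho<\infty$. We use two tools.

*Change of measure.* This is the argument of Carpentier and Locatelli (2016) and Degenne (2023). Let $q,q'\in\mathcal Q$ differ only in cell $c$ and have different Pareto sets. Let $n_c$ count the observations of $c$, and let $D=\{\hat S_p=S_p(q)\}$. The chain rule and the data processing inequality (Kaufmann et al. 2016, Lemma 1) give

$$E_q[n_c]\,d(q_c,q'_c)\ge d\big(Pr_q(D),Pr_{q'}(D)\big)\ge Pr_q(D)\log\frac1{Pr_{q'}(D)}-\log2 .$$

Since $\rho<\infty$, we have $Pr_q(D)\to1$. Under $q'$, the event $D$ is a false selection. Hence every limit point $\omega$ of the vectors $(E_q[n_c]/N)_c$ satisfies $\omega_c\,d(q_c,q'_c)\ge R(q')$, and so

$$\rho\,\omega_c\ge\Gamma^*(q')/d(q_c,q'_c).\tag{10}$$

*Certificates.* A certificate for $q$ is a list of strict inequalities, each between two entries of one measure, that hold at $q$ and force the Pareto set to be $S_p(q)$. If their angle differences at $q$ are $\gamma_1,\dots,\gamma_n$, then

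$$\Gamma^*(q)\ge\frac1{4G},\qquad G=\sum_t\gamma_t^{-2}.\tag{11}$$

To see this, add mass $\gamma_t^{-2}/(2G)$ to both cells of inequality $t$, for every $t$. The matrices that satisfy the whole list form a relatively open set, which misses $F(q)$ by Proposition 1. So each $y\in F(q)$ violates some inequality $t$. By Lemma 1, this costs at least $(\gamma_t^{-2}/(2G))\cdot\gamma_t^2/2=1/(4G)$.

We now build three families of instances, described by their angles. Let $\vartheta$ be an interior point of $\theta(I)$, and let $\epsilon\downarrow0$ with $h$ and $v$ fixed. "Fixed" entries lie in $\theta(I)$ and do not depend on $\epsilon$. In each family the base instance has a certificate, so it belongs to $\mathcal Q$.

*Family 1 (all $v$).* In measure 1, put design 1 at $\vartheta$ and design $r\ge2$ at $\vartheta+2^r\epsilon$. In every other measure, use fixed entries that strictly increase along the order $1,h,h-1,\dots,2$. The Pareto set is $\{1\}$.

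For $r\ge2$, move cell $(r,1)$ to $\vartheta-2^r\epsilon$. The Pareto set becomes $\{1,r\}$, or $\{r\}$ if $v=1$. A certificate consists of the fixed orderings and two groups of inequalities in measure 1: design $r$ is below designs $1,\dots,r-1$, and design 1 is below designs $r+1,\dots,h$. For small $\epsilon$,

$$G\le\big(r-1+\tfrac13\big)4^{-r}\epsilon^{-2}+O(1)\le r\,4^{-r}\epsilon^{-2}.$$

By Lemma 1, the divergence in the moved cell is at most $(8+o(1))4^r\epsilon^2$. So (10) and (11) give

$$\rho\,\omega_{r1}\ge\frac{1-o(1)}{32r},\qquad r=2,\dots,h.\tag{12}$$

*Family 2 ($v\ge2$).* In measure 1, give designs 1 and 2 fixed entries, with design 1 lower. In every other measure, put design 1 at $\vartheta$ and design 2 at $\vartheta+\epsilon^2$. Give the remaining designs fixed entries above both. The Pareto set is $\{1\}$.

For $j\ge2$, move cell $(2,j)$ to $\vartheta-\epsilon$. The Pareto set becomes $\{1,2\}$. There is a certificate with one difference equal to $\epsilon$ and all others bounded away from zero. Thus $G=(1+o(1))\epsilon^{-2}$, and the divergence is at most $(2+o(1))\epsilon^2$. Hence

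$$\rho\,\omega_{2j}\ge\frac{1-o(1)}8,\qquad j=2,\dots,v.\tag{13}$$

*Family 3 ($v\ge3$).* In measure 1, put design $P$ at $\vartheta$ and designs $1,\dots,P-1$ at $\vartheta+\epsilon^2$. In the other measures use fixed entries, with design $P$ above designs $1,\dots,P-1$. Order the latter designs in strictly opposite ways in measures 2 and 3. Give the remaining designs fixed entries above the first $P$. The Pareto set is $\{1,\dots,P\}$.

For $l<P$, move cell $(l,1)$ to $\vartheta-\epsilon$. Then $l$ dominates $P$, and the Pareto set becomes $\{1,\dots,P-1\}$. The only small difference that a certificate needs is $\epsilon$, between cells $(l,1)$ and $(P,1)$. As before,

$$\rho\,\omega_{l1}\ge\frac{1-o(1)}8,\qquad l=1,\dots,P-1.\tag{14}$$

*Conclusion.* Sum each of (12), (13) and (14), use $\sum_c\omega_c\le1$, and let $\epsilon\downarrow0$. Since $\sum_{r=2}^h1/r\ge\frac12\log h$, we obtain

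$$\rho\ge\frac{\log h}{64}\ge\frac L{160},\qquad \rho\ge\frac{v-1}8,\qquad \rho\ge\frac{P-1}8\ \text{ if } v\ge3 .$$

These bounds imply (b).

The cells in (12) belong to distinct designs, and so do those in (14). For a coupled procedure, each of these groups therefore has total mass at most $1/v$. This multiplies the first and third bounds by $v$. For equal allocation, use $\omega_{21}=1/(hv)$ in (12). This proves (c).

For (d), consider the base instance of Family 3 with $P=h$. All designs are Pareto optimal in a neighborhood of it. By the strong law of large numbers, with probability tending to one the sample means stay in this neighborhood from the end of the first stage onward. On that event, MOCBA-B samples all measures of every design that it selects (Zhao et al. 2022, Algorithm 1). So $\omega$ is constant along each row, and summing (14) gives $\rho\ge(h-1)v/8$. □

For a fixed interval $I$, the smallest possible $\rho$ is therefore of order $v+P+\log h$ when $v\ge3$, and of order $\log h$ when $v\le2$. The case $v=1$ agrees with the known single-objective order.

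## 6 CONCLUSION

We have given an allocation theorem for Bernoulli MORS that needs no knowledge of the means and is measured against the exact optimal static rate. (i) Its closed-form rule yields a sequential procedure with a finite-budget PFS bound. (ii) For means in a fixed closed subinterval of $(0,1)$ and a given bound $P\ge2$ on the size of the Pareto set, the procedure's worst-case loss has the optimal order. On that class and for $v\ge3$, it improves on every coupled procedure by a factor of order at least $\min\{v,P+\log h\}$.

These comparisons are worst-case, and other procedures may be better on particular instances. The constants are not optimized, so the proved advantage appears only for large problems, and we report no numerical experiments. The sharp constants and the best dependence on $\kappa(q)$ remain open.

## REFERENCES

Applegate, E. A., G. Feldman, S. R. Hunter, and R. Pasupathy. 2020. "Multi-Objective Ranking and Selection: Optimal Sampling Laws and Tractable Approximations via SCORE". *Journal of Simulation* 14(1):21–40.

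Audibert, J.-Y., S. Bubeck, and R. Munos. 2010. "Best Arm Identification in Multi-Armed Bandits". In *Conference on Learning Theory*.

Auer, P., C.-K. Chiang, R. Ortner, and M. Drugan. 2016. "Pareto Front Identification from Stochastic Bandit Feedback". In *AISTATS*.

Birgé, L., and P. Massart. 1998. "Minimum Contrast Estimators on Sieves: Exponential Bounds and Rates of Convergence". *Bernoulli* 4(3):329–375.

Branke, J., and W. Zhang. 2015. "A New Myopic Sequential Sampling Algorithm for Multi-Objective Problems". In *Proceedings of the 2015 Winter Simulation Conference*, 3589–3598.

Carpentier, A., and A. Locatelli. 2016. "Tight (Lower) Bounds for the Fixed Budget Best Arm Identification Bandit Problem". In *Conference on Learning Theory*.

Charikar, M., R. Fagin, V. Guruswami, J. Kleinberg, P. Raghavan, and A. Sahai. 2002. "Query Strategies for Priced Information". *Journal of Computer and System Sciences* 64(4):785–819.

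Chen, C.-H., J. Lin, E. Yücesan, and S. E. Chick. 2000. "Simulation Budget Allocation for Further Enhancing the Efficiency of Ordinal Optimization". *Discrete Event Dynamic Systems* 10(3):251–270.

Crépon, E., A. Garivier, and W. M. Koolen. 2024. "Sequential Learning of the Pareto Front for Multi-Objective Bandits". In *AISTATS*. arXiv:2501.17513.

Degenne, R. 2023. "On the Existence of a Complexity in Fixed Budget Bandit Identification". In *Conference on Learning Theory*. arXiv:2303.09468.

Glynn, P., and S. Juneja. 2004. "A Large Deviations Perspective on Ordinal Optimization". In *Proceedings of the 2004 Winter Simulation Conference*, 577–586.

Goldberger, M. 2026. "Fundamental Limitations of Fixed-Budget Best-Arm Identification". arXiv:2607.11635.

Kaufmann, E., O. Cappé, and A. Garivier. 2016. "On the Complexity of Best-Arm Identification in Multi-Armed Bandit Models". *Journal of Machine Learning Research* 17(1):1–42.

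Komiyama, J., K. Jang, and J. Honda. 2025. "Rate-Optimal Design for Anytime Best Arm Identification". arXiv:2510.23199.

Komiyama, J., T. Tsuchiya, and J. Honda. 2022. "Minimax Optimal Algorithms for Fixed-Budget Best Arm Identification". In *Advances in Neural Information Processing Systems*. arXiv:2206.04646.

Kone, C., E. Kaufmann, and L. Richert. 2024. "Bandit Pareto Set Identification: The Fixed Budget Setting". In *AISTATS*. arXiv:2311.03992.

Lee, L. H., E. P. Chew, S. Teng, and D. Goldsman. 2010. "Finding the Non-Dominated Pareto Set for Multi-Objective Simulation Models". *IIE Transactions* 42(9):656–674.

Li, J., W. Liu, G. Pedrielli, L. H. Lee, and E. P. Chew. 2017. "Optimal Computing Budget Allocation to Select the Nondominated Systems—A Large Deviations Perspective". *IEEE Transactions on Automatic Control* 63(9):2913–2927.

Li, Z., and Y. Wan. 2026. "Large Deviations in Ranking and Selection: Limits and Value of Targeting Rate-Optimal Sample Allocations". arXiv:2611.41669.

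Xue, B., J. Cheng, Y. Wan, and S. Qiu. 2026. "When More Objectives Make Identification Easier: The Role of Preferences and Feedback". arXiv:2610.18577.

Zhao, T., X. Jin, and L. H. Lee. 2022. "Optimal Computing Budget Allocation for Multi-Objective Ranking and Selection under Bernoulli Distribution". In *Proceedings of the 2022 Winter Simulation Conference*.
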